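# Kiefer–Wolfowitz Algorithms with Disjoint Failure Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Every deterministic Kiefer–Wolfowitz algorithm is defeated by some bounded noise sequence. It is shown that, for a given number $n$ of iterations and any $N\ge2$, there are $N$ deterministic algorithms no two of which are defeated together. For every function in a given class of strongly concave functions of integer smoothness $\beta\ge2$, and every noise sequence with a given mean square bound, all but at most one of them locate the maximum with error of order $n^{-(\beta-1)/(2\beta)}$, up to logarithmic factors in $n$ and $N$. The exponent is optimal. Thus one coin toss gives this accuracy with probability at least $1/2$. For algorithms that run indefinitely and whose $n$th observation points have $O(\log n)$ binary places, a necessary and sufficient condition is given on the number of random bits for an almost sure polynomial rate. The threshold is $\log_2\log_2\log_2 n$. The noise may not depend on the choices of the algorithm, and the constructions are not computationally efficient.**

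***Index Terms*— Arbitrary noise, derandomization, Kiefer–Wolfowitz algorithm, randomized differences, stochastic approximation.**

## I. Introduction

A Kiefer–Wolfowitz (KW) algorithm [11] searches for the maximizer $x^0$ of a function $L:\mathbb R^\ell\to\mathbb R$ by comparing noisy values of $L$. At iteration $t$ it selects two points $x_t^+,x_t^-$ and observes

$$y_t^\pm=L(x_t^\pm)+\xi_t^\pm. \tag{1}$$

The differences are denoted by $y_t=y_t^+-y_t^-$ and $\xi_t=\xi_t^+-\xi_t^-$. Here the name KW algorithm is used for any method that is based on such observations.

In the algorithm of Spall [15] the points are $x_t\pm c_t\Delta_t$, with independent random perturbations $\Delta_t$. Chen, Duncan, and Pasik-Duncan [6] analyzed a truncated version. Their Theorem 1 characterizes convergence by a condition that involves only the gains and the paths of the noise and the perturbations. Every perturbation path violates this condition for some bounded noise, for example $\xi_t=\Delta_t^1$. On the other hand, their Theorem 2 shows that a fixed bounded noise sequence, which need not be random or centered, defeats only a null set of paths.

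Each path can be regarded as a deterministic algorithm with its own set of bad noise sequences. The two theorems suggest asking how little such sets can overlap. *Is there even a pair of deterministic KW algorithms that no bounded noise sequence defeats together?*

This question does not appear to have been considered. The optimal error for smoothness $\beta$ is of order $n^{-(\beta-1)/(2\beta)}$, by Polyak and Tsybakov [14]. Its attainment under noise that is only independent of the perturbations is studied in [3], [8], and the sharp dependence on the dimension is obtained in [12]. These methods draw fresh random variables throughout the run. Deterministic perturbations have been used as well [5], but under statistical assumptions on the noise.

If the perturbations are assigned in advance, the answer is negative, because the attacks on several algorithms can be added. Section IV shows that, for two-sided differences of this kind, order $\log n$ random bits are needed to obtain any polynomial accuracy with probability $1/2$. This applies to pairwise independent and to pseudorandom perturbations.

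In this paper the sign of each difference is chosen by feedback, and the answer becomes affirmative for every fixed number of iterations. Theorem 1 converts a method that tolerates small errors into $N$ algorithms that tolerate large noise and have disjoint failure sets. Theorem 2 applies this result to smooth functions and gives a lower bound that matches up to a power of $\log n$. Consequently $b$ random bits give the nearly optimal accuracy with probability at least $1-2^{-b}$, for all $n$ and $\ell$, and this probability cannot be improved. Theorem 3 determines how many bits an almost sure rate requires when the observation points have logarithmic precision. The improvement over [3], [6], [12] is in the randomness that is used. The bounds in [3], [12] have no logarithmic loss and are explicit in $\ell$, and the conditions on $L$ in [6] are weaker.

Several ideas have precedents. Guarantees that all players but one are correct are familiar from hat problems [9], and Lemma 1 is related to the orientation of one-inclusion graphs [10]. The doubling in Lemma 2 follows the idea of increasing the girth of a graph by repeated abelian covers, as in [4]. For arbitrarily varying channels, shared randomness is reduced to logarithmic size in [1] and is generated by feedback in [2].

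## II. The Algorithms and Their Failure Sets

An algorithm is *deterministic* if its observation points and its final estimate are Borel functions of the preceding observations. When several algorithms are compared, each is run separately with the same $L$ and the same noise sequence. Logarithms are to base two, and $\|\cdot\|$ is the Euclidean norm.

Let $\mathcal G$ be a family of functions on a set $X\subset\mathbb R^\ell$, each with a maximizer $x^0(L)$. Assume that $|L(u)-L(v)|\le A$ for all $L\in\mathcal G$ and $u,v\in X$. Two conditions are used.

H1) The noise satisfies $\sum_{t=1}^n\xi_t^2\le n\sigma^2$.

H2) There is a deterministic procedure that asks successively for $q$ differences $L(u)-L(v)$, with $u,v\in X$, and then returns a point. It is defined for all sequences of answers. If $L\in\mathcal G$ and every answer is within $\gamma$ of the true value, then the returned point is within $\rho$ of $x^0(L)$.

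*Theorem 1:* There is an absolute constant $C_0$ with the following property. Let $n,N\ge2$, $q\ge1$, and $\sigma>0$, and let H2) hold with

$$C_0\,\sigma\left(\frac{q^7(\log n)^{10}\log\big(nN(1+A/\sigma)\big)}{n}\right)^{1/2}\le\gamma\le\sigma. \tag{2}$$

Then there are $N$ deterministic algorithms with $n$ iterations such that, for every $L\in\mathcal G$ and every noise sequence satisfying H1), at most one of the $N$ estimates is farther than $2\rho$ from $x^0(L)$. The algorithms observe $L$ only at points that the procedure in H2) can request.

The proof rests on two lemmas. The first reduces the disjointness of failure sets to the absence of long chains of indistinguishable situations.

Let $W$ be a set of *states*. For each $s\in\{1,\dots,N\}$ let $O_s$ be a map on $W$, which represents the observations of algorithm $s$, and let a symmetric relation on $W$, called *$s$-conflict*, be given. A *chain of length $m$* consists of states $w_0,\dots,w_m$, not necessarily distinct, and labels $s_1,\dots,s_m$ such that:

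- consecutive labels are different;
- $O_{s_i}(w_{i-1})=O_{s_i}(w_i)$ for each $i$;
- $w_{i-1}$ and $w_i$ are in $s_i$-conflict for each $i$.

The $i$th *link* has label $s_i$ and ends $w_{i-1},w_i$.

*Lemma 1:* If the lengths of the chains are bounded, then there are maps $\phi_s$ with values in $W$ such that each $w\in W$ is in $s$-conflict with $\phi_s(O_s(w))$ for at most one $s$. If $W$, the maps $O_s$, and the conflicts are semialgebraic, then the $\phi_s$ can be chosen semialgebraic.

*Proof:* Let $r_s(w)$ be the greatest length of a chain that starts at $w$ and whose first label, if there is one, is not $s$. Let $\phi_s(y)$ maximize $r_s$ on $\{w:O_s(w)=y\}$, and let it be a fixed state if this set is empty.

Suppose that the conflict occurs at $w$ for two labels $s\ne s'$, and put $v=\phi_{s'}(O_{s'}(w))$. The link from $w$ to $v$ with label $s'$ can be followed by any chain from $v$ whose first label is not $s'$. Hence

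$$r_s(w)\ge1+r_{s'}(v)\ge1+r_{s'}(w).$$

The same inequality holds with $s$ and $s'$ interchanged, which is impossible. The last assertion follows from Theorem C in the Appendix, because $r_s$ has finitely many values and each set $\{r_s\ge m\}$ is a projection of a semialgebraic set. □

The second lemma concerns a linear model with a parameter $\theta\in[-A,A]^p$. A *design* chooses at iteration $t\le\nu$ an index $i_t\in\{1,\dots,p\}$ and a sign $\Delta_t\in\{-1,1\}$, as functions of its past observations, and observes

$$y_t=\Delta_t\theta^{i_t}+\xi_t. \tag{3}$$

The $N$ designs share the noise but may have different parameters. Thus a state is $w=(\theta_1,\dots,\theta_N,\xi)$, where $\theta_s\in[-A,A]^p$, $\xi\in\mathbb R^\nu$, and $\|\xi\|\le R$. The vector $O_s(w)$ consists of the observations of design $s$ with parameter $\theta_s$. Two states are in $s$-conflict if $\|\theta_s-\theta_s'\|_\infty>\varepsilon$.

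*Lemma 2:* There is an absolute constant $C_1$ with the following property. Let $\nu,N\ge2$, $R>0$, and $\Lambda=\lceil\log(4N\nu^4(1+A/R))\rceil$, and assume that

$$\nu\ge C_1p^2\Lambda\log^3\nu,\qquad \varepsilon=\frac{C_1R}{\nu}\,(p^3\Lambda\log^3\nu)^{1/2}. \tag{4}$$

Then there are $N$ semialgebraic designs for which no chain of length $\nu$ exists.

*Proof:* Each design computes a key from its observations and takes its next signs from a table indexed by that key. The tables are chosen so that the keys along a chain are distinct, and so that distinct keys move the noise in nearly orthogonal directions. A long chain then leaves the ball $\|\xi\|\le R$.

Let $C_1\ge288$, and let $g=2^J$ be the largest power of two such that $C_1p^2\Lambda g\log^3\nu\le2\nu$. Then $2\le g<\nu$. Put

$$Q=2^\Lambda,\quad B=3J\Lambda,\quad n_j=12pJ^22^j,\quad m_j=2^j+1,\quad \eta_j=Q^{-3j}.$$

*Step 1 (the levels).* A design consists of levels $1,\dots,J$ and a final part. Design $s$ starts with the key $K_0=s$. To each value $K$ of the key $K_{j-1}$ there is assigned an $n_j\times p$ matrix $U_K$ whose entries have the form

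$$\sum_{b=1}^B2^{-b}\Delta_b,\qquad \Delta_b\in\{-1,1\}. \tag{5}$$

At level $j$ the design passes through the entries of $U=U_{K_{j-1}}$ in a fixed order. For an entry in column $i$ it observes $\theta^i$ with the $B$ signs in (5). These observations are weighted by $2^{-b}$ and summed along each row. The result is

$$Y=U\theta+\zeta\in\mathbb R^{n_j},\qquad \|Y\|_\infty\le p(A+R),$$

where $\zeta$ is a linear function of $\xi$ that depends neither on $s$ nor on $U$. The new key is

$$K_j=\big(K_{j-1},\lfloor Y/(\varepsilon\eta_j)\rfloor\big),$$

with the integer part taken in each component. Only finitely many keys arise from states, and all other keys are given a fixed default. The levels use at most $72p^2J^3\Lambda g\le\nu/2$ iterations.

A chain for the designs stopped after level $j$ is called a *$j$-chain*. It is also an $h$-chain for every $h<j$. The *$j$-key of a link* is the key $K_j$ of the design that labels the link, and it is the same at both ends.

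In a $j$-chain let $\alpha_i$ and $\alpha_i'$ be the parameters of design $s_i$ in $w_{i-1}$ and $w_i$. Put $\tau_i=\alpha_i-\alpha_i'$, so that $\|\tau_i\|_\infty>\varepsilon$. Let $U_i,Y_i$ be the matrix and the vector of that design at level $j$, and let $\zeta_i$ be the value of $\zeta$ in $w_i$. Then

$$Y_i=U_i\alpha_i+\zeta_{i-1}=U_i\alpha_i'+\zeta_i,\qquad \zeta_i-\zeta_{i-1}=U_i\tau_i. \tag{6}$$

*Step 2 (counting keys).* For $m\le g+1$ let $Z_j(m)$ be the number of sequences of $j$-keys that occur along $j$-chains of length $m$. Clearly $Z_0(m)\le N^m\le Q^m$.

Fix the sequence of $(j-1)$-keys, and hence the matrices $U_i$. By (6), all the $Y_i$ are linear functions of the $n_j+2pm$ real variables in $(\zeta_0,\alpha_1,\alpha_1',\dots,\alpha_m,\alpha_m')$. The $j$-keys are determined by comparing the components of the $Y_i$ with multiples of $\varepsilon\eta_j$. Since $m,n_j,p\le\nu$ and $\varepsilon\ge R/\nu$, the number $H$ of comparisons satisfies

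$$H+1\le mn_j\left(\frac{2p(A+R)}{\varepsilon\eta_j}+1\right)+1\le Q^{3j+1}.$$

Theorem A and induction give, for any choice of the matrices,

$$\log_QZ_j(m)\le m+\sum_{h=1}^j(3h+1)(n_h+2pm). \tag{7}$$

*Step 3 (separating keys).* The matrices are chosen one level at a time to obtain the following property.

$P_j$: Two links of a $j$-chain whose positions differ by at least $1$ and at most $2^j$ have different $j$-keys.

Property $P_0$ holds because consecutive labels differ. Assume that the levels before $j$ are fixed and that $P_{j-1}$ holds. Choose all signs in the matrices of level $j$ independently and uniformly. Each entry is then uniform on $1/\eta_J$ points with spacing $2\eta_J$.

Let $u$ be one column, and let $V\subset\mathbb R^{n_j}$ be a fixed subspace of dimension $d<pm_j$. Then

$$P\big(\operatorname{dist}_\infty(u,V)\le\eta_j\big)\le((d+2)\eta_j)^{n_j-d}\le Q^{-(3j-1)(n_j-pm_j)}. \tag{8}$$

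To verify (8), take a basis matrix of $V$ and a set $I$ of $d$ rows whose minor has the largest absolute value. By Cramer's rule, every $v\in V$ satisfies $v^t=\sum_{i\in I}c_{ti}v^i$ with fixed coefficients $|c_{ti}|\le1$. The event in (8) therefore implies

$$\Big|u^t-\sum_{i\in I}c_{ti}u^i\Big|\le(d+1)\eta_j\quad\text{for all }t\notin I.$$

Given $(u^i,\ i\in I)$, these events are independent and each has probability at most $(d+2)\eta_j$. Since $d+2\le Q$, (8) follows.

Now let $2^{j-1}+2\le m\le m_j$ and $r=2^{j-1}+1$, and consider a key sequence counted by $Z_{j-1}(m)$. Every position is within $2^{j-1}$ of $r$. By $P_{j-1}$ the $r$th key occurs only once, so $U_r$ is independent of the other $U_i$. Call the sequence *bad* if some column of $U_r$ is within $\eta_j$, in $\|\cdot\|_\infty$, of the span of the other $pm-1$ columns of $U_1,\dots,U_m$.

There are at most $Q$ choices of $m$ and of the column. Using (7), (8), and $\sum_{h<j}n_h<n_j$, the probability that a bad sequence exists is at most $Q^E$, where

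$$\begin{aligned}
E&=1+m_j+(3j-2)\big(n_j+2pm_j(j-1)\big)-(3j-1)(n_j-pm_j)\\
&=1+m_j+pm_j(6j^2-7j+3)-n_j\\
&<6j^2pm_j-n_j\le0 .
\end{aligned}$$

Fix matrices for which no sequence is bad.

Suppose that $P_j$ fails. Then the first and last links of some $j$-chain of length $2\le m\le m_j$ have the same $j$-key. They also have the same $(j-1)$-key, so $m\ge2^{j-1}+2$ and $U_m=U_1$. By (6),

$$Y_m-Y_1=U_1(\alpha_m-\alpha_1')+\sum_{i=2}^{m-1}U_i\tau_i .$$

Equality of the keys gives $\|Y_m-Y_1\|_\infty<\varepsilon\eta_j$. Moreover $1<r<m$, and some component of $\tau_r$ exceeds $\varepsilon$ in absolute value. Division by this component shows that the sequence is bad. This contradiction proves $P_j$.

*Step 4 (the final part).* Put $\nu_*=\lfloor\nu/(2p)\rfloor$, so that

$$\nu_*\ge\frac{\nu}{4p}\ge\frac{C_1}{8}pJ^3g\Lambda .$$

To each $J$-key $K$ assign a vector $\Delta(K)\in\{-1,1\}^{\nu_*}$. In the final part a design observes each of the $p$ components $\nu_*$ times, with the signs $\Delta(K_J)$. Any remaining iterations are filled in a fixed way.

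By $P_J$, the $J$-keys along a $J$-chain of length $g$ are distinct. By (7), there are at most $2^{105pJ^3g\Lambda}$ such sequences. For sufficiently large $C_1$, Theorem B and a union bound give an assignment for which the $\nu_*\times g$ sign matrix of every such sequence has least singular value at least $\sqrt{\nu_*}/2$.

Suppose that the complete designs have a chain of length $g$. On the iterations of the final part that are devoted to component $h$, link $i$ changes the noise by $\tau_i^h$ times the sign vector of its key. Summing over the links and then over the components gives

$$4R^2\ge\|\xi(w_g)-\xi(w_0)\|^2\ge\frac{\nu_*}4\sum_{i=1}^g\|\tau_i\|^2>\frac{\nu_*g\varepsilon^2}{4}\ge\frac{C_1R^2}{16}.$$

The last inequality uses (4) and $g>\nu/(C_1p^2\Lambda\log^3\nu)$. This is impossible because $C_1\ge288$. Hence there is no chain of length $g$, and none of length $\nu$. □

Together the lemmas give estimates in (3) of which at most one has error greater than $\varepsilon$. An optimization method needs many successive measurements, and the exceptional algorithm may be different each time. The following proof overcomes this by never discarding a trial and by applying Lemma 1 a second time.

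*Proof of Theorem 1:* Put

$$T=p=\lceil9q\log n\rceil,\qquad \nu=\lfloor n/T\rfloor,\qquad R=\sigma\sqrt n,$$

and define $\Lambda$ and $\varepsilon$ as in Lemma 2. For sufficiently large $C_0$, (2) implies $q\le n$, $\nu\ge2$, the inequality in (4), and

$$(2T+2)\varepsilon\le8C_1\sigma\,(T^7\Lambda\log^3n/n)^{1/2}\le\gamma. \tag{9}$$

*The states.* Let $\mathcal Z$ be the finite set of strings of length at most $q$ with letters in $\varepsilon\mathbb Z\cap[-A,A]$. For a string $z$ of length less than $q$, let $(u_z,v_z)$ be the pair that the procedure requests after the answers $z$. Strings of length $q$ are given the pair of the empty string. Define $\theta(L)\in[-A,A]^{\mathcal Z}$ by $\theta^z(L)=L(u_z)-L(v_z)$. For $z=(a_1,\dots,a_d)$ put

$$D(z,\theta)=\max_{i\le d}\big|a_i-\theta^{(a_1,\dots,a_{i-1})}\big|,$$

with $D=0$ for the empty string. Thus $D$ is the largest error among the answers in $z$.

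Partition $[-A,A]^{\mathcal Z}$ into finitely many boxes of side at most $\varepsilon$. Let $\Theta$ be the union of the boxes that contain $\theta(L)$ for some $L\in\mathcal G$, and select one such function for each of these boxes. A state is now a pair $w=(\theta,\xi)$ with $\theta\in\Theta$, $\xi\in\mathbb R^n$, and $\|\xi\|\le R$.

Observing $L$ at $u_z,v_z$, in this order or in the reverse order, gives the difference $\pm\theta^z(L)+\xi_t$. The algorithms below use only such differences, so they can be run in any state.

*The algorithms.* Algorithm $s$ has $T$ stages of $\nu$ iterations, and any remaining iterations repeat a fixed pair. Before stage $k$ it holds a set $S_k\subset\mathcal Z$ that has at most $k$ elements and contains the prefixes of its elements. The set $S_1$ consists of the empty string. In stage $k$ the algorithm does the following.

1. It lists $S_k$, with repetitions, as $p$ strings and applies design $s$ of Lemma 2 to the corresponding components of $\theta$.
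2. It obtains estimates $\hat\theta^z\in[-A,A]$, $z\in S_k$, from the map $\phi_s$ of Lemma 1.
3. It selects a longest $z\in S_k$ such that $D(z,\hat\theta)\le2k\varepsilon$.
4. If $z$ has length less than $q$, it forms $S_{k+1}$ by adding the string $(z,a)$, where $a$ is a letter within $\varepsilon$ of $\hat\theta^z$. Otherwise $S_{k+1}=S_k$.

All choices are made in a fixed order. The algorithm *wins* the stage if $|\hat\theta^z-\theta^z|\le\varepsilon$ for all $z\in S_k$, and *loses* it otherwise. Lemma 2 allows different parameters for different designs. Hence, in every state, each stage is lost by at most one algorithm.

Let $d_k(s,w)$ be the greatest length of a string $z\in S_k$ such that $D(z,\theta)\le(2k-1)\varepsilon$. It is nondecreasing in $k$, and

$$d_{k+1}\ge d_k+1\quad\text{if } d_k<q\text{ and stage }k\text{ is won}. \tag{10}$$

Indeed, in that case a string that attains $d_k$ is eligible in item 3. The selected string therefore has length at least $d_k$, and it satisfies $D(z,\theta)\le(2k+1)\varepsilon$. Either it has length $q$, or its extension satisfies the same bound.

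*Absence of long chains.* Let $O_s(w)$ consist of all observations of algorithm $s$. For every $s$, declare two states to be in conflict if no string $z$ of length $q$ satisfies

$$\max\{D(z,\theta),D(z,\theta')\}\le(2T+1)\varepsilon. \tag{11}$$

Suppose that there is a chain of length $m=2\nu$. At the two ends of link $i$, algorithm $s_i$ has the same sets $S_k$ and the same estimates. Call the link *ready at stage $k$* if $d_k(s_i,\cdot)=q$ at one of its ends. A ready link remains ready.

For a ready link, some $z\in S_k$ of length $q$ has $D\le(2T-1)\varepsilon$ at one end. Because of the conflict, $D>(2T+1)\varepsilon$ at the other end. The parameters at the two ends therefore satisfy

$$\max_{z\in S_k}|\theta^z-\theta'^{\,z}|>2\varepsilon, \tag{12}$$

and algorithm $s_i$ loses stage $k$ at one end at least.

Let $e_k$ be the number of links that are not ready at stage $k$. Consider the $2m$ pairs formed by a link and one of its ends, and call a pair losing if the algorithm that labels the link loses stage $k$ at that end. Consecutive labels differ, so each of the $m+1$ positions in the chain contributes at most one losing pair. The ready links account for at least $m-e_k$ losing pairs. Hence at least $e_k-1$ of the $2e_k$ pairs of the other links are winning.

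Let $\Phi_k$ be the sum of $q-d_k$ over these $2e_k$ pairs. Then $2e_k\le\Phi_k\le2qe_k$, and (10) gives

$$\Phi_{k+1}\le\Phi_k-(e_k-1).$$

If $e_T\ge2$, then $e_k\ge2$ for every $k\le T$, so $\Phi_{k+1}\le(1-1/(4q))\Phi_k$. It follows that

$$4\le\Phi_T\le4q\nu\exp\left(-\frac{T-1}{4q}\right)<4,$$

because $q\nu\le n^2$ and $T-1\ge8q\log n$. Thus $e_T\le1$.

Some $\nu$ consecutive links are therefore ready at stage $T$. In each of their states retain only the $N$ parameter vectors and the noise of stage $T$. By (12), the result is a chain of length $\nu$ for the designs of Lemma 2, which is impossible.

*The estimates.* All objects above are semialgebraic, so Lemma 1 gives Borel maps $\phi_s$ for the complete runs. Algorithm $s$ applies $\phi_s$ to its observations. It returns $x^0(\hat L)$, where $\hat L$ is the selected function of the box that contains the resulting parameter.

For all $s$ but at most one, the resulting state is not in conflict with the true state $(\theta(L),\xi)$. For these $s$, (9) and (11) give a string of $q$ answers that is accurate to within $\gamma$ for both $L$ and $\hat L$. By H2), the point returned for this string is within $\rho$ of both maximizers. Hence $\|x^0(\hat L)-x^0(L)\|\le2\rho$. □

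*Remark 1:* The random choices in Lemma 2 serve only to prove that suitable tables exist. The tables are then fixed, and the noise may be selected with complete knowledge of them.

## III. Rate of Convergence and Number of Random Bits

Fix an integer $\beta\ge2$ and a number $\kappa\ge2$. Let $\mathcal F$ be the family of functions on $\mathbb R^\ell$ that satisfy the following condition.

H3) The gradient $f=\nabla L$ and the partial derivatives of $L$ of order $\beta-1$ are Lipschitz with constant $\kappa$. There is an $x^0\in[-1,1]^\ell$ such that $f(x^0)=0$ and $(x-x^0)^Tf(x)\le-\|x-x^0\|^2/\kappa$ for all $x$.

The last inequality holds for functions that are strongly concave with modulus $1/\kappa$. The lower bounds use only the strongly concave functions

$$L(x)=-\tfrac12\|x\|^2+h(x^1),\qquad |h'|,\ |h''|,\ |h^{(\beta)}|\le\tfrac12. \tag{13}$$

These belong to $\mathcal F$, and their Hessians lie between $-2I$ and $-I/2$.

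*Theorem 2:* There are constants $C,c>0$, depending only on $\ell,\beta,\kappa$, such that the following statements hold.

1) For all $n,N\ge2$ and $\sigma\ge1$ there are $N$ deterministic algorithms with $n$ iterations such that, for every $L\in\mathcal F$ and every noise sequence satisfying H1), all but at most one of their estimates satisfy

$$\|\hat x-x^0\|\le C\left(\frac{\sigma^2(\log n)^{18}\log N}{n}\right)^{\frac{\beta-1}{2\beta}}. \tag{14}$$

The coordinates of the observation points are multiples of $2^{-\beta-\lceil\log n\rceil}$.

2) Let $\sigma=1$ and $2\le N\le2^{n-3}$. For any $N$ deterministic algorithms with $n$ iterations, there are an $L\in\mathcal F$ and a noise sequence satisfying H1) for which two of the errors are at least $c(\log N/n)^{(\beta-1)/(2\beta)}$. Furthermore, each single algorithm has error at least $c$ for some such function and noise.

*Proof:* 1) Put $\gamma=C'\sigma(\log n)^9(\log N/n)^{1/2}$, where $C'\ge1$ is chosen below. If $\gamma>1$, it suffices to observe at the origin and return it. Otherwise $1/n\le\gamma\le1\le\sigma$. Let $\mu$ be the power of two in $(\gamma^{1/\beta}/2,\gamma^{1/\beta}]$.

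Choose $\lambda_1,\dots,\lambda_{\beta-1}$ so that $\sum_j\lambda_jj^i$ equals $1$ for $i=1$ and $0$ for $2\le i\le\beta-1$. With $\mathbf e_i$ the $i$th unit vector, the component $f_i(x)$ is estimated from one-sided differences by

$$\hat f_i(x)=\frac1\mu\sum_{j=1}^{\beta-1}\lambda_j\,[L(x+j\mu\mathbf e_i)-L(x)].$$

If every difference is known to within $\gamma$, Taylor's formula bounds the error by $O(\mu^{\beta-1}+\gamma/\mu)=O(\gamma^{(\beta-1)/\beta})$.

Start at the origin. At each step replace $x$ by $x+\kappa^{-3}\hat f(x)$, project on $[-1,1]^\ell$, and round toward zero to $\mu^\beta\mathbb Z^\ell$. By H3),

$$\|x+\kappa^{-3}f(x)-x^0\|^2\le(1-\kappa^{-4})\|x-x^0\|^2.$$

The projection does not increase the distance to $x^0$, and the rounding error is at most $\sqrt\ell\,\gamma$. After $O(\log n)$ steps the error is $O(\gamma^{(\beta-1)/\beta})$.

Thus H2) holds on $X=[-\beta,\beta]^\ell$ with $A=O(1)$, $q=O(\log n)$, and $\rho=O(\gamma^{(\beta-1)/\beta})$, where the constants do not depend on $C'$. For large $C'$, (2) is satisfied and Theorem 1 gives (14). All requested points lie in $\mu^\beta\mathbb Z^\ell$, and $\mu^\beta$ is a power of two that exceeds $2^{-\beta}/n$.

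2) For $a\in\{-1,0,1\}$, $0<b\le1/2$, and $0<\mu\le1$, let $L_a$ be given by (13) with $h(u)=ab\mu^\beta\sin(u/\mu)$. The maximizers are $a\bar x$, where $\|\bar x\|\ge b\mu^{\beta-1}/2$. The events

$$E_a=\{\|\hat x-a\bar x\|<b\mu^{\beta-1}/4\}$$

are therefore disjoint.

Take $\mu^{2\beta}=\log N/n$. Suppose that, for each $L_a$ and each noise sequence satisfying H1), at most one algorithm misses $E_a$. Choose an algorithm uniformly at random, and let the $\xi_t^\pm$ be independent Gaussian variables with mean zero and variance $1/8$. Then H1) fails with probability $P(\chi_n^2>4n)\le2^{-n}\le1/(8N)$.

Let $P_a$ be the law of the chosen index and the observations under $L_a$. Then $P_a(E_a)\ge1-9/(8N)$ for every $a$. In particular, $P_0(E_a)\le9/(16N)$ for one $a\in\{-1,1\}$.

The Kullback–Leibler divergence of the Bernoulli law with parameter $1-9/(8N)$ from the one with the smaller parameter $9/(16N)$ is positive for every $N\ge2$, and it is asymptotic to $\ln N$. Hence $\mathrm{KL}(P_a\|P_0)\ge c'\log N$ for an absolute constant $c'>0$. However, the chain rule gives

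$$\mathrm{KL}(P_a\|P_0)\le8nb^2\mu^{2\beta}=8b^2\log N,$$

which is a contradiction for small $b$.

For the last assertion take $\mu=1$, and run the given algorithm on $L_0$ without noise. The same observations occur for $L_1$ with $\xi_t^\pm=(L_0-L_1)(x_t^\pm)$, and then $|\xi_t|\le1$. In one of the two cases the error is at least $b/4$. □

*Remark 2:* If one of the $N$ algorithms is chosen uniformly, then (14) holds with probability at least $1-1/N$. This is not a bound on the mean square error, to which the exceptional algorithm can contribute order $1/N$.

Almost sure rates, as in [6, Theorem 3], are considered next. Let $r(n)$ be a nondecreasing sequence of nonnegative integers. An *$r$-algorithm* runs indefinitely and produces an estimate $x_n$ after iteration $n$. It has access to a sequence of independent fair bits, and through iteration $n$ it uses only its observations and the first $r(n)$ bits. It has *logarithmic precision* if there is an integer $K\ge1$ such that the coordinates of $x_n^\pm$ are always multiples of $2^{-K\lceil\log n\rceil}$.

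*Theorem 3:* Consider the condition

$$\sum_{n=2}^\infty\frac{2^{-r(n)}}{n\log n}<\infty. \tag{15}$$

1) If (15) holds and $0<\delta<(\beta-1)/(2\beta)$, then there is an $r$-algorithm of logarithmic precision such that

$$\|x_n-x^0\|=o(n^{-\delta})\quad\text{a.s.}$$

for every $L\in\mathcal F$ and every noise process that is independent of the bits and satisfies either $\sup_t|\xi_t|<\infty$ a.s. or $\sup_tE\xi_t^2<\infty$.

2) If (15) fails, then for every $r$-algorithm of logarithmic precision and every $\delta>0$ there are an $L\in\mathcal F$ and a bounded deterministic noise sequence such that $\limsup_n n^\delta\|x_n-x^0\|=\infty$ for every sequence of bits.

*Proof:* For $a>1$ put $t_k=\lceil2^{a^k}\rceil$. The sum of $1/(n\log n)$ over $t_k\le n<t_{k+1}$ has a finite positive limit. Since $r$ is monotone, (15) is equivalent to

$$\sum_k2^{-r(t_k)}<\infty. \tag{16}$$

*Sufficiency:* Choose $a>1$ with $a\delta<(\beta-1)/(2\beta)$, and put $b_k=\min\{r(t_k),k\}$. For large $k$ it holds that $b_k\ge1$ and $2t_k\le t_{k+1}$. For these $k$ take the family of Theorem 2 with

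$$(n,N,\sigma)=(t_k,2^{b_k},k).$$

On iterations $t_k+1,\dots,2t_k$ run the member that is indexed by the first $b_k$ bits. Its estimate is used as $x_n$ for $2t_k\le n<2t_{k+1}$. All other observation points, and the initial estimates, are the origin. This is an $r$-algorithm of logarithmic precision.

Almost surely, H1) holds with $\sigma=k$ on the $k$th block for all large $k$. This is immediate for bounded noise. For bounded second moments it follows from Markov's inequality and the Borel–Cantelli lemma.

Condition on the noise. On a block where H1) holds, the probability that the bits select an algorithm that violates (14) is at most $2^{-b_k}\le2^{-r(t_k)}+2^{-k}$. By (16), this happens only finitely often, almost surely. Hence, eventually,

$$\|x_n-x^0\|\le C\big(k^3(\log t_k)^{18}/t_k\big)^{\frac{\beta-1}{2\beta}},\qquad 2t_k\le n<2t_{k+1}.$$

Since $n=O(t_k^a)$ and $k=O(\log\log t_k)$, the right side is $o(n^{-\delta})$.

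*Necessity:* Choose an integer $a\ge2$ with $a\delta>K\beta$, and put $\mu_k=t_k^{-K}$. All points observed through iteration $t_k$ lie in $\mu_k\mathbb Z^\ell$. Fix $k_0$ so that $(2\pi)^\beta\sum_{k\ge k_0}\mu_k\le1/2$.

Choose binary words $s_k$ of length $r(t_k)$, with $s_{k+1}$ equal to the cyclic lexicographic successor of $s_k$ padded with zeros. The corresponding cylinder sets follow one another without gaps, and the sum of their probabilities is infinite. Thus every bit sequence begins with $s_k$ for infinitely many $k$.

Functions $L_k$ of the form (13), with maximizers $v_k$, are constructed together with the noise through iteration $t_k$. Start with $L_{k_0}=-\|x\|^2/2$ and zero noise. Given $L_k$, choose $j\in\{1,2\}$ such that $|\cos(j\pi v_k^1/\mu_k)|\ge1/2$, and put

$$h_k(x)=\mu_k^{\beta+1}\sin(j\pi x^1/\mu_k).$$

This function vanishes on $\mu_k\mathbb Z^\ell$, and its derivatives through order $\beta$ are bounded by $(2\pi)^\beta\mu_k$. The distance between the maximizers of $L_k$ and $L_k+h_k$ lies between $\mu_k^\beta/2$ and $4\pi\mu_k^\beta$.

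Run the algorithm on $L_k$ through iteration $t_{k+1}$, with the bits $s_{k+1}$ and with the existing noise continued by zeros. The same observations occur for $L_k+h_k$ if the noise is instead continued by $\xi_t^\pm=-h_k(x_t^\pm)$. Take $L_{k+1}$ and the new noise from whichever of these two cases satisfies

$$\|x_{t_{k+1}}-v_{k+1}\|\ge\mu_k^\beta/4.$$

The resulting noise is bounded, and $L=\lim L_k$ has the form (13). The functions $L$ and $L_{k+1}$ agree on $\mu_{k+1}\mathbb Z^\ell$, so they give the same runs through iteration $t_{k+1}$. Also

$$\|x^0-v_{k+1}\|\le4\pi\sum_{i>k}\mu_i^\beta=o(\mu_k^\beta).$$

Therefore, if $k$ is large and the bits begin with $s_{k+1}$, then

$$\|x_{t_{k+1}}-x^0\|\ge\mu_k^\beta/8=t_{k+1}^{-K\beta/a}/8 .$$

This occurs infinitely often for every bit sequence, and $K\beta/a<\delta$. □

*Remark 3:* If $r(n)=\lfloor\lambda\log\log\log n\rfloor$ for large $n$, then (15) holds exactly when $\lambda>1$. For algorithms of logarithmic precision there is no intermediate case: a budget of bits permits either every exponent below the optimal one or no positive exponent. In particular, such an algorithm cannot obtain a polynomial rate at all times from a bounded number of bits.

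## IV. An Elementary Example

This example shows the role of feedback. Let $\ell=1$ and $L(x)=-x^2/2+\theta x$, so that $x^0=\theta$. Consider $N$ algorithms that use two-sided differences at $x_t\pm d_t^s$, where the perturbations $d_t^s=c_t\Delta_t^s\in[-1,1]$ of algorithm $s$ are assigned in advance. The centers $x_t$ and the final estimate may be arbitrary functions of the observed differences

$$y_t=2d_t^s(\theta-x_t)+\xi_t .$$

For $v\in\{-1,0,1\}^N$ put

$$\theta=\frac1{2N}\sum_{s=1}^Nv_s,\qquad \xi_t=-\frac1N\sum_{s=1}^Nv_sd_t^s .$$

Then $L\in\mathcal F$ and $|\xi_t|\le1$. The quantity $2d_t^s\theta+\xi_t$ does not depend on $v_s$. By induction on $t$, neither does the estimate of algorithm $s$. Its error is therefore less than $1/(4N)$ for at most one of the three values of $v_s$.

Averaging over $v$ gives one function and one noise sequence for which at least two thirds of the algorithms have error at least $1/(4N)$, whatever the number of iterations. Accuracy $n^{-\delta}$ with probability $1/2$ thus requires $N\ge n^\delta/4$, that is, at least $\delta\log n-2$ random bits. With feedback, Theorem 2 requires one bit for every $\delta<(\beta-1)/(2\beta)$ and all large $n$.

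## V. Conclusion

Arbitrary noise can be overcome with far less randomness than randomized differences consume. For a fixed number of iterations, feedback gives any number of deterministic algorithms with nearly optimal accuracy on $\mathcal F$ and pairwise disjoint failure sets. For algorithms of logarithmic precision, the series (15) decides whether an almost sure polynomial rate is possible.

Three questions are not settled here. The power of $\log n$ in (14) has not been optimized, and it is not known whether some such loss is necessary. The necessity in Theorem 3 has been proved only under logarithmic precision. Finally, the tables are not explicit and the estimates involve a search over chains, so an efficient version remains to be found.

## Appendix

The following known results are used.

*Theorem A:* Let $a_i\in\mathbb R^D$ and $b_i\in\mathbb R$ for $i=1,\dots,H$. As $x$ ranges over $\mathbb R^D$, the set $\{i:a_i^Tx\ge b_i\}$ takes at most $(H+1)^D$ values.

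This follows from the bound $\sum_{i\le D}\binom Hi$ for the number of cells of a hyperplane arrangement [13, Sec. 6.1]. It suffices to select one point for each value and to decrease the $b_i$ slightly, so that the selected points lie in distinct open cells.

*Theorem B:* There are absolute constants $C,c>0$ such that, if $a\ge Cb$, an $a\times b$ matrix of independent uniform signs has least singular value at least $\sqrt a/2$ with probability at least $1-2e^{-ca}$.

This is a special case of [16, Theorem 5.39].

*Theorem C:* A projection of a semialgebraic set is semialgebraic. If $S\subset\mathbb R^a\times\mathbb R^b$ is semialgebraic, then there is a semialgebraic map $\phi$ on its projection to $\mathbb R^a$ such that $(y,\phi(y))\in S$ for every $y$ in that projection. Semialgebraic maps are Borel.

Proofs can be found in [7, Chs. 2, 3, and 6].
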